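# Reading a Fairness Guarantee off the Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böhm et al. (2025) place instances of fair division with indivisible goods on a map whose coordinates are the two largest singular values $\sigma_1\ge\sigma_2$ of the utility matrix. They observe that an instance's position predicts how fairly its goods can be divided, and we ask what the position guarantees. For additive utilities normalized to sum to 1, we prove that some allocation gives every agent a $1-\sigma_1^2$ fraction of her proportional share, for any numbers of agents and goods. Under arbitrary entitlements, a $1-\sigma_1$ fraction can be guaranteed. No bound that depends only on the position improves the first fraction by more than $\sigma_1^4$ where $\sigma_1\le1$, and none is positive where $\sigma_1>1$. Both guarantees come from a general test: a single inequality between permanents suffices for given utility targets to be reachable.

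## 1 Introduction

The oldest promise of fair division is *proportionality*: each of $n$ agents should receive at least $1/n$ of her utility for all the goods. For additive utilities, which we assume and normalize to sum to 1, the promise can be kept whenever the goods are divisible. For indivisible goods it can fail completely, as when everybody wants the same single good. Which properties of an instance ensure that most of it survives?

The established answers look at one agent at a time. Hill (1987) determined the best guarantee in terms of $n$ and an upper bound on the utility of a single good. Markakis and Psomas (2011) and Gourvès et al. (2015) refined this guarantee, and the approach has since been carried over to bads (Li et al., 2024, 2026). Approximations of the maximin share (Budish, 2011) use the agent's entire utility vector. Finally, rounding a fractional allocation gives each agent her share minus her most valuable good (Bezáková and Dani, 2005; Aziz et al., 2020).

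These share guarantees must allow for the possibility that all other agents have the same tastes. They therefore promise nothing to an agent who values fewer than $n$ goods, even if hardly anyone competes with her for them. To do better, one needs a measure of how contested the instance is as a whole.

Böhm et al. (2025) found a candidate in data. When they embedded real and synthetic instances in the plane, the axes turned out to track the two largest singular values $\sigma_1,\sigma_2$ of the utility matrix. They took these values as the coordinates of an *explicit map*, for which they showed the following:

- The height $\sigma_1$ correlates strongly with the largest total demand for a good.
- The outline of the map is given by four simple inequalities.
- In experiments, the achievable fraction of the proportional share follows a clear pattern across the map, as do several other features.

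Their theorems describe where instances can lie, whereas the connection to fairness is empirical. We ask whether a position on the map, with no information even about the numbers of agents and goods, *guarantees* a fraction of the proportional share. To our knowledge, this question has not been studied.

### 1.1 Our Approach and Results

In Section 3, we give two sufficient conditions for utility targets $t_1,\dots,t_n\ge0$ to be reachable. The first is
$$\sum_i t_i\operatorname{per}(U_{-i})<\operatorname{per}(U),$$
where $\operatorname{per}$ is the rectangular permanent and $U_{-i}$ is the utility matrix without row $i$. From it we derive a second condition, which asks only for a suitable fractional matching.

In Section 4, we apply these tests to the map. Our main result is that every agent can receive utility at least
$$\frac{1-\sigma_1^2}{n}.$$
As a bound in terms of the position, this is asymptotically tight when $\sigma_1^2$ decreases to any of $1,\frac12,\frac13,\dots$, whatever the value of $\sigma_2$. With arbitrary entitlements, every agent can receive a $1-\min\{\sigma_1,D\}$ fraction of her entitlement, where $D$ is the largest column sum. In that setting, $\sigma_1$ cannot be replaced by $\sigma_1^2$. Both guarantees can be met, up to $\varepsilon$, in randomized polynomial time. Maximizing Nash welfare meets neither: it can leave an agent an arbitrarily small fraction of her share at an arbitrarily low height.

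Our proofs draw on earlier uses of permanents and random matchings. Linial et al. (2000) showed that a square stochastic matrix with nearly uniform column sums has a positive permanent, which corresponds to targets of zero. Anari et al. (2017) used rectangular permanents to approximate Nash welfare, which controls the product of the utilities rather than each one. Asadpour and Saberi (2010) used maximum-entropy matchings to approximate max-min allocations within a factor that grows with $n$.

## 2 Preliminaries

An *instance* with agents $[n]$ and goods $[m]$ is a matrix $U\in\mathbb R_{\ge0}^{n\times m}$ whose rows sum to 1. Agent $i$ has utility $u_i(S)=\sum_{j\in S}u_{ij}$ for a bundle $S$. An *allocation* is a partition $(S_1,\dots,S_n)$ of the goods. For our guarantees it suffices to find disjoint bundles, since leftover goods can go to anyone. The achievable fraction of the proportional share is
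$$\operatorname{prop}(U)=n\max_{(S_1,\dots,S_n)}\min_i u_i(S_i).$$

### 2.1 The Explicit Map

The *position* of $U$ is $(\sigma_1,\sigma_2)$, and its *height* is $\sigma_1=\max_{\|v\|_2=1}\|Uv\|_2$. Its *maximum demand* is $D=\max_j\sum_iu_{ij}$. The Cauchy–Schwarz inequality gives $\sigma_1^2\le D$. Böhm et al. show that $\sigma_1^2\ge n/m$, with equality exactly if all column sums are equal. These instances form the *South border*, and two of them serve as examples below.

- **Indifference (IND).** All entries equal $1/m$.
- **Wide separability (WSEP).** Here $m=kn$, and each agent spreads her utility evenly over $k$ goods that nobody else values.

### 2.2 Permanents and Random Matchings

A *matching* is an injection $\phi$ from the agents to the goods. For a nonnegative matrix $W$, the *weight* of $\phi$ is $\prod_iw_{i,\phi(i)}$, and the *permanent* $\operatorname{per}(W)$ is the total weight of all matchings. A matrix without rows has permanent 1. We write $W_{-i}$ for $W$ without row $i$, $W^{-j}$ for $W$ without column $j$, and $W_{-i}^{-j}$ for $W$ without both.

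A *fractional matching* is a nonnegative matrix $Z$ with row sums 1 and column sums at most 1. By the Birkhoff–von Neumann theorem, these are exactly the convex combinations of matchings. The *vacancy* of good $j$ is $\nu_j=1-\sum_iz_{ij}$.

If $\operatorname{per}(W)>0$, we can draw a matching with probability proportional to its weight. The probabilities $z_{ij}=\Pr[\phi(i)=j]$ form a fractional matching, which we call the *marginals* of $W$. They satisfy
$$z_{ij}=\frac{w_{ij}\operatorname{per}(W_{-i}^{-j})}{\operatorname{per}(W)},\qquad \nu_j=\frac{\operatorname{per}(W^{-j})}{\operatorname{per}(W)}.\tag{1}$$

## 3 Tests for Reachable Utilities

A matching gives each agent one good, whereas a fair bundle may need many. Nevertheless, counting matchings can show that fair bundles exist. We explain the ideas here and give all proofs in the appendix.

### 3.1 A Permanent Test

**Theorem 1 (“Permanents”).** *Let $W$ be a nonnegative $n\times m$ utility matrix, not necessarily normalized, and let $t\in\mathbb R^n_{\ge0}$. If*
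$$\sum_it_i\operatorname{per}(W_{-i})<\operatorname{per}(W),\tag{2}$$
*then there are disjoint bundles with $w_i(S_i)>t_i$ for all $i$.*

Three special cases show the range of this test. For $t=0$, it asks for a matching of positive weight, which is also necessary. If $n$ is fixed, the rows sum to 1, and the entries tend to zero, then all permanents tend to 1. The test becomes $\sum_it_i<1$, the condition from proportional cake cutting. For IND, it reads $\sum_it_i<1-(n-1)/m$, which is necessary whenever the targets are multiples of $1/m$.

The proof simplifies the instance while preserving (2). If some good is worth more than the first agent's target, we either send her away with that good or erase her interest in it. Otherwise, we give her one good and lower her target accordingly. In each case, a counting identity shows that one of the available choices works.

### 3.2 A Test without Permanents

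The ratio $\operatorname{per}(U)/\operatorname{per}(U_{-i})$ is agent $i$'s expected utility for the goods left vacant by a random matching of the other agents. This quantity is hard to control, because avoiding collisions can push those agents onto her favorite goods. However, we may apply Theorem 1 to any matrix $W\le U$, and this freedom lets us prescribe the marginals.

We say that a fractional matching $Z$ *certifies* a vector $x\in\mathbb R_{>0}^n$ if
$$z_{ij}\le x_i\,u_{ij}\,\nu_j\qquad\text{for all } i,j.\tag{3}$$

**Theorem 2 (“Vacancies”).** *Suppose that some fractional matching certifies $x$ for the instance $U$. Then, for every $t\in\mathbb R_{\ge0}^n$ with $\sum_ix_it_i\le1$, some allocation satisfies $u_i(S_i)\ge t_i$ for all $i$.*

One can think of $x_i$ as the cost of a unit of utility for agent $i$. With divisible goods, a cost of 1 would suffice for everyone. For fixed $x$, the search for $Z$ is a linear program.

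## 4 Guarantees on the Map

### 4.1 Equal Entitlements

To see where singular values enter, let agent $i$ bid $x_iu_{ij}$ on good $j$, and add a reserve bid of 1 on every good. Split each good in proportion to the bids, leaving the reserve's part vacant. This satisfies (3), provided that each agent bids enough to collect one unit in total. It turns out that
$$x=(I-UU^{\mathsf T})^{-1}\mathbf 1$$
is enough whenever $\sigma_1<1$. This vector is the centrality of Katz (1953) in the network that links two agents by the inner product of their utility vectors.

**Theorem 3 (“Height”).** *Every instance satisfies $\operatorname{prop}(U)\ge1-\sigma_1^2$. More precisely, if $\sigma_1<1$, then some allocation gives every agent utility at least*
$$\frac1{\mathbf 1^{\mathsf T}(I-UU^{\mathsf T})^{-1}\mathbf 1}\ \ge\ \frac{1-\sigma_1^2}{n}.$$

If all entries are at most $\alpha$, then $\sigma_1^2\le n\alpha$, and we recover the classical guarantee $1/n-\alpha$. Hill's bound remains somewhat better on instances such as IND. Theorem 3, however, does not need the entries to be small compared with $1/n$. For example, WSEP with $k=100$ has height $0.1$. Every instance within spectral distance $0.1$ of it thus admits 96% of the proportional share, even if there are millions of agents and all maximin shares are zero.

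Little more can be deduced from the position.

**Proposition 1.** *Let $a>0$ and $0\le a'\le a$, let $k>1/a^2$ be an integer, and let $\varepsilon>0$. Some instance at position $(a,a')$ has $\operatorname{prop}(U)\le1-1/k+\varepsilon$.*

Let $g(a,a')$ be the infimum of $\operatorname{prop}$ over the instances of all sizes at position $(a,a')$. Theorem 3 and Proposition 1 give
$$1-a^2\ \le\ g(a,a')\ \le\ 1-\frac1{\lfloor a^{-2}\rfloor+1}\ \le\ 1-a^2+a^4.$$
The first two bounds meet as $a^2$ decreases to $1/k$ for any positive integer $k$, and neither involves $a'$. In particular, $g$ is positive at all heights below 1 and zero at all heights above 1.

### 4.2 Unequal Entitlements

Now let agent $i$ be entitled to a share $b_i\ge0$, where $\sum_ib_i=1$. The rounding guarantee $b_i-\max_ju_{ij}$ is empty for agents with small entitlements. By contrast, our loss is multiplicative.

**Theorem 4 (“Entitlements”).** *For every instance and all entitlements, some allocation satisfies*
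$$u_i(S_i)\ge\bigl(1-\min\{\sigma_1,D\}\bigr)\,b_i\qquad\text{for all } i.$$

On the South border, the factor is $1-n/m$. This is optimal up to $1/m$: in IND, if $n-1$ agents have tiny positive entitlements, each of them needs a good, which leaves $1-(n-1)/m$ for the last agent.

Away from the South border, unequal entitlements are strictly harder than equal ones.

**Proposition 2.** *For all $0<a<1$ and $\varepsilon>0$, there are an instance with $|\sigma_1-a|\le\varepsilon$ and positive entitlements such that every allocation gives some agent $i$ at most*
$$\Bigl((1-a^2)\,\frac{1+\sqrt{1-a^2}}{2}+\varepsilon\Bigr)b_i.$$

As $\varepsilon\to0$, this factor falls strictly below $1-a^2$. Its ratio to the guarantee $1-a$ is then less than $1.46$, and the ratio tends to 1 as $a\to1$.

### 4.3 Finding the Allocation

A natural candidate is the allocation that maximizes Nash welfare, the product of the utilities. It is Pareto optimal and envy-free up to one good, and it was deployed on Spliddit (Caragiannis et al., 2019). Yet it can miss our guarantee entirely.

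**Proposition 3.** *For every $\varepsilon>0$, there is an instance with $\sigma_1\le\varepsilon$ in which every allocation of maximum Nash welfare gives some agent utility at most $\varepsilon/n$.*

In the same instance, everybody could have received $(1-\varepsilon^2)/n$. To find nearly as good an allocation, we follow the proofs of Theorems 1 and 2 with approximate permanents.

**Theorem 5 (“Computation”).** *For rational inputs and rational $\varepsilon\in(0,1)$, a randomized algorithm finds, with probability at least $1/2$, an allocation that achieves the fraction $1-\sigma_1^2-\varepsilon$ for equal entitlements, or $1-\min\{\sigma_1,D\}-\varepsilon$ for arbitrary entitlements. Its running time is polynomial in the input size and $1/\varepsilon$.*

## 5 Conclusion

The vertical axis of the explicit map was discovered in data, but it also has a worst-case meaning. Below height 1, the quantity $\sigma_1^2$ equals, up to $\sigma_1^4$, the fraction of the proportional share that indivisibility can destroy.

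The main limitation of this guarantee is that it is informative only below height 1, which requires more goods than agents. By Proposition 1, any guarantee above that height must use more than the position, as Theorems 1 and 2 do. We leave open the exact worst case under unequal entitlements. We also do not know whether Theorem 3 can be improved to $1-\frac{n-1}{n}\sigma_1^2$, a bound that IND attains whenever $n$ divides $m+1$.

# Appendix

## A Deferred Proofs from Section 3

### A.1 The Permanent Test

**Proof of Theorem 1.** Write $N(W,t)=\sum_it_i\operatorname{per}(W_{-i})$. Define the *load* of $(W,t)$ as $N(W,t)/\operatorname{per}(W)$, or as $\infty$ if the permanent is zero. Condition (2) says that the load is below 1.

We induct on the number of columns plus the number of positive entries. Without agents there is nothing to prove. Otherwise, put $P=\operatorname{per}(W)$ and $N=N(W,t)$, so that $0\le N<P$ and $m\ge n\ge1$. We find a smaller pair of no larger load, using the following observation. If nonnegative numbers satisfy $\sum_kN_k\le R\sum_kP_k$ and $\sum_kP_k>0$, then $N_k/P_k\le R$ for some $k$ with $P_k>0$.

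*Case 1: $w_{1j}>t_1$ for some $j$.* Let $W'$ be $W$ with this entry replaced by zero. Splitting matchings according to whether they use the entry gives
$$P=\operatorname{per}(W')+w_{1j}\operatorname{per}(W_{-1}^{-j}),\qquad N=N(W',t)+w_{1j}\,N(W_{-1}^{-j},t_{-1}),$$
where $t_{-1}$ omits the first target. Hence $(W',t)$ or $(W_{-1}^{-j},t_{-1})$ has load at most $N/P$. In the first case, the bundles given by induction also work for $W$. In the second, induction serves all other agents without good $j$, and we set $S_1=\{j\}$.

*Case 2: $w_{1j}\le t_1$ for all $j$.* Let $t^j$ be $t$ with its first entry lowered by $w_{1j}$, so that $t^j\ge0$. A matching of $n$ agents avoids exactly $m-n$ goods, and a matching of $n-1$ agents avoids exactly $m-n+1$. Moreover, $\sum_jw_{1j}\operatorname{per}(W_{-1}^{-j})=P$. Therefore
$$\sum_j\operatorname{per}(W^{-j})=(m-n)P,\qquad \sum_jN(W^{-j},t^j)=(m-n+1)N-P<(m-n)N.$$
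The second sum is nonnegative, so $m>n$, and some pair $(W^{-j},t^j)$ has load at most $N/P$. Apply induction to this pair and add good $j$ to $S_1$. ∎

### A.2 The Vacancy Test

We need two known facts, whose short proofs we include. The first says that removing an agent can only make a good more likely to be vacant. It goes back to Heilmann and Lieb (1972).

**Lemma 1.** *Every nonnegative matrix $W$ satisfies $\operatorname{per}(W_{-i})\operatorname{per}(W^{-j})\le\operatorname{per}(W)\operatorname{per}(W_{-i}^{-j})$ for all $i,j$.*

*Proof.* The left side sums over pairs $(\phi,\psi)$, where $\phi$ matches all agents except $i$, and $\psi$ matches all agents and avoids $j$. In the multigraph formed by both matchings, agent $i$ has degree 1 and every other agent has degree 2. The component of $i$ is thus an alternating path that starts with an edge of $\psi$ and ends at a good. Every good on this path is used by $\psi$, so $j$ is not on it.

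Exchange the two matchings along the path. The first now matches all agents, and the second matches all agents except $i$ and avoids $j$. The exchange preserves the product of the weights. It also preserves the multigraph, so it can be undone and is therefore injective. ∎

The second fact is a standard property of maximum-entropy distributions (see Singh and Vishnoi, 2014).

**Lemma 2.** *If all vacancies of a fractional matching $Z$ are positive, then some nonnegative matrix $W$ with positive permanent has marginals $Z$.*

*Proof.* Let $\mathcal M$ be the set of matchings within the support of $Z$, and let $\bar Z$ be their average. For small $\theta>0$, the matrix $(Z-\theta\bar Z)/(1-\theta)$ is a fractional matching with the same support, and hence a convex combination of $\mathcal M$. Thus some distribution with full support on $\mathcal M$ has marginals $Z$.

Among the distributions on $\mathcal M$ with marginals $Z$, let $p$ maximize entropy. Since $-s\ln s$ has infinite slope at zero, $p$ also has full support. The Lagrange conditions give numbers $y_{ij}$ such that $p(\phi)$ is proportional to $\exp(\sum_iy_{i,\phi(i)})$. Set $w_{ij}=e^{y_{ij}}$ on the support of $Z$, and $w_{ij}=0$ elsewhere. ∎

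**Lemma 3.** *Suppose that $\operatorname{per}(W)>0$ and that the marginals of $W$ certify $x$. Then the rows of $W$ can be rescaled by positive factors so that $W\le U$ and $\operatorname{per}(W_{-i})=x_i\operatorname{per}(W)$ for all $i$.*

*Proof.* Summing (3) over $i$ gives $1-\nu_j\le\nu_j\sum_ix_iu_{ij}$. Every certifying fractional matching therefore satisfies
$$\nu_j\ge\frac1{1+\sum_ix_i}>0.\tag{4}$$
Multiplying row $i$ by $\lambda>0$ divides the positive ratio $\operatorname{per}(W_{-i})/\operatorname{per}(W)$ by $\lambda$. It changes neither the other agents' ratios nor the marginals. We can thus make the $i$th ratio equal to $x_i$ for every $i$. By (3), (1), and Lemma 1,
$$x_iu_{ij}\nu_j\ \ge\ z_{ij}=x_iw_{ij}\frac{\operatorname{per}(W_{-i}^{-j})}{\operatorname{per}(W_{-i})}\ \ge\ x_iw_{ij}\frac{\operatorname{per}(W^{-j})}{\operatorname{per}(W)}=x_iw_{ij}\nu_j.$$
Hence $w_{ij}\le u_{ij}$. ∎

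**Proof of Theorem 2.** By (4), Lemma 2 applies to the certifying fractional matching. Rescale the resulting matrix $W$ as in Lemma 3. For $0<\theta<1$, the pair $(W,\theta t)$ has load $\theta\sum_ix_it_i<1$. Theorem 1 then gives an allocation with $u_i(S_i)\ge w_i(S_i)>\theta t_i$ for all $i$. There are finitely many allocations, so letting $\theta\to1$ proves the claim. ∎

## B Deferred Proofs from Section 4

### B.1 The Guarantees

Let $K(x)$ be the set of nonnegative matrices with column sums at most 1 that satisfy (3), with no condition on their row sums. Lowering entries raises vacancies and so preserves membership in $K(x)$. To certify $x$, it therefore suffices to find a matrix in $K(x)$ whose row sums are all at least 1.

**Proof of Theorem 3.** We may assume that $\sigma_1<1$. Put
$$x=(I-UU^{\mathsf T})^{-1}\mathbf 1=\sum_{k\ge0}(UU^{\mathsf T})^k\mathbf 1\ \ge\ \mathbf 1,\qquad d=U^{\mathsf T}x,\qquad z_{ij}=\frac{x_iu_{ij}}{1+d_j}.$$
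Column $j$ of $Z$ sums to $d_j/(1+d_j)$, so $\nu_j=1/(1+d_j)$ and $Z\in K(x)$. Since $x=\mathbf 1+Ud$ and the rows of $U$ sum to 1, we have $x_i=\sum_ju_{ij}(1+d_j)$. Jensen's inequality gives
$$\sum_jz_{ij}=x_i\sum_j\frac{u_{ij}}{1+d_j}\ \ge\ \frac{x_i}{\sum_ju_{ij}(1+d_j)}=1.$$
Thus $x$ is certified, and Theorem 2 applies with all targets equal to $1/\sum_ix_i$. Finally, $(I-UU^{\mathsf T})^{-1}$ is symmetric with largest eigenvalue $1/(1-\sigma_1^2)$, so $\sum_ix_i\le n/(1-\sigma_1^2)$. ∎

**Proof of Theorem 4.** If a constant vector $\xi\mathbf 1$ is certified, then Theorem 2 applies to the targets $b_i/\xi$. If $D<1$, then $Z=U$ certifies $\xi=1/(1-D)$, because all its vacancies are at least $1-D$. It remains to certify $\xi=1/(1-\sigma_1)$ when $\sigma_1<1$.

Suppose that this fails. The vectors of row sums of matrices in $K(\xi\mathbf 1)$ then form a compact convex set that is disjoint from $\mathbf 1+\mathbb R^n_{\ge0}$. Separation gives a vector $c\ge0$ with
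$$\sum_{i,j}c_iz_{ij}<C:=\sum_ic_i\qquad\text{for all } Z\in K(\xi\mathbf 1).\tag{5}$$
We choose each column of $Z$ by a threshold rule familiar from assortment optimization (Talluri and van Ryzin, 2004). By the intermediate value theorem, there is $p_j\ge0$ with
$$p_j=\xi\sum_iu_{ij}\max\{c_i-p_j,0\}.\tag{6}$$
Let $I_j=\{i:c_i>p_j\}$. Set $z_{ij}=\xi u_{ij}/(1+\xi\sum_{k\in I_j}u_{kj})$ for $i\in I_j$, and $z_{ij}=0$ otherwise. Then $\nu_j=1/(1+\xi\sum_{k\in I_j}u_{kj})$, so $Z\in K(\xi\mathbf 1)$. Rearranging (6) gives $\sum_ic_iz_{ij}=p_j$, and hence $\sum_jp_j<C$ by (5). Consequently,
$$\sum_{i,j}u_{ij}\min\{c_i,p_j\}\le\sum_{i,j}u_{ij}\sqrt{c_i}\sqrt{p_j}\le\sigma_1\sqrt{C\textstyle\sum_jp_j}\le\sigma_1C.$$
Summing (6) over $j$ now yields
$$\sum_jp_j=\xi\Bigl(C-\sum_{i,j}u_{ij}\min\{c_i,p_j\}\Bigr)\ge\xi(1-\sigma_1)C=C,$$
a contradiction. ∎

### B.2 The Examples

Goods that nobody values change neither the position nor the achievable utilities. They can be added to any example to meet the convention $m\ge n$ of Böhm et al.

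**Proof of Proposition 1.** Take $q$ identical agents and $M=k(q-1)$ goods. One special good has value $\theta\in[1/M,1]$, and the other goods share the remaining value equally. This block has rank one. As $\theta$ varies, its singular value moves continuously from $\sqrt{q/M}$ to $\sqrt q$. Since $a^2>1/k$, we can make it equal to $a$ for all large $q$.

If $a'>0$, add a disjoint block of $r=\lceil a'^2\rceil$ identical agents whose utility vector has Euclidean norm $a'/\sqrt r\in(0,1]$. Such a vector exists on sufficiently many goods. If $a'=0$, put $r=0$. In both cases, the instance has position $(a,a')$.

In any allocation, at least $q-1$ agents of the first block miss the special good. They value only $k(q-1)-1$ other goods, each worth at most $1/M$, so one of them receives at most $k-1$ of these. Hence
$$\operatorname{prop}(U)\le\frac{(q+r)(k-1)}{k(q-1)},$$
which tends to $1-1/k$ as $q\to\infty$. ∎

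**Proof of Proposition 2.** Let $\gamma=\sqrt{1-a^2}$, and let $q$ be large. There are $h=\lceil q(1-\gamma)/(1+\gamma)\rceil$ special goods and $M=q^2$ ordinary goods. Each of $q$ *major* agents spreads $1-\gamma$ evenly over the special goods and $\gamma$ evenly over the ordinary goods. Each of $r=\lceil a^2M\rceil$ *minor* agents spreads her utility evenly over the ordinary goods. Major agents have entitlement $(1-1/q)/q$, and minor agents have entitlement $1/(qr)$.

The two diagonal blocks of $U$ have squared norms $(1-\gamma)^2q/h\le a^2$ and $r/M\to a^2$. The remaining nonzero block has squared norm $\gamma^2q/M\to0$. Thus $\sigma_1\to a$ as $q\to\infty$.

If some minor agent receives utility zero, we are done. Otherwise, at most $\gamma^2M$ ordinary goods remain for the major agents. At least $q-h$ major agents receive no special good, so one of them has utility at most $\gamma^3/(q-h)$. The ratio of this bound to her entitlement tends to $\gamma^2(1+\gamma)/2$, as required. ∎

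**Proof of Proposition 3.** Let $\delta=1/\ell$ for an integer $\ell\ge2$, and put $k=2\ell^2$ and $n=2k+1$. There are goods $g_1,\dots,g_k$ and $M=nk$ *small* goods. Agent 0 values each $g_i$ at $(1-\delta)/k$. For $i\in[k]$, agent $i$ values $g_i$ at $\delta$. There are also $k$ *bystanders*. Every agent spreads all her remaining utility evenly over the small goods. By the triangle inequality,
$$\sigma_1\le1/\sqrt k+\delta+\sqrt{n/M}\le3\delta.$$

Consider an allocation of maximum Nash welfare. All utilities are positive, since $M\ge n$. Some bystander holds at most $M/k=n$ small goods. If any agent held at least $n+2$ small goods, moving one to that bystander would multiply the Nash welfare by at least $\frac{n+1}{n+2}\cdot\frac{n+1}{n}>1$. So each agent holds at most a fraction $(n+1)/M\le\delta^2$ of the small goods.

Suppose that agent 0 holds some $g_i$. Then agent $i$ holds a fraction $y\in(0,\delta^2]$ of the small goods and nothing else that she values. Exchange these small goods for $g_i$. Agent $i$'s utility is multiplied by at least $\delta/y$. Agent 0 trades a value of at most $1/k$ for a value of $\delta y$, so her utility is multiplied by at least $\min\{1,k\delta y\}$. The Nash welfare grows by a factor of at least $\min\{\delta/y,k\delta^2\}\ge2$, a contradiction.

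Agent 0 therefore holds only small goods, and her utility is at most $\delta^3\le5\delta/n$. Choose $\delta\le\varepsilon/5$. ∎

### B.3 The Algorithm

Jerrum et al. (2004) approximate the permanent of a nonnegative rational square matrix within a factor $1+\eta$, with failure probability at most $\beta$, in time polynomial in the input size, $1/\eta$, and $\log(1/\beta)$. This covers rectangular matrices, since adding $m-n$ rows of ones multiplies the permanent by $(m-n)!$. Zero permanents are detected exactly by bipartite matching. We use polynomially many estimates, so we can ensure that all are accurate with probability at least $1/2$. We assume below that they are.

**Proof of Theorem 5.**

*Step 1: Finding a certificate.* Let $\alpha$ be the fraction in Theorem 3 or Theorem 4, with $b_i=1/n$ in the first case. Compute a rational $\alpha'\in[\alpha-\varepsilon/2,\alpha]$. If $\alpha'\le\varepsilon/2$, any allocation will do. Otherwise, put $t_i=\alpha'b_i$. Take $x=(I-UU^{\mathsf T})^{-1}\mathbf 1$ in the first case and $x=\mathbf 1/\alpha'$ in the second. Then $\sum_ix_it_i\le1$ and $X:=\sum_ix_i\le2n/\varepsilon$. By Appendix B.1, some fractional matching $Z$ certifies $x$, and linear programming finds one.

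*Step 2: Allowing for errors.* Put
$$\rho=\frac\varepsilon6,\qquad \delta=\frac{\rho}{n(m^2+3)(1+X)},\qquad \eta=\delta^2.$$
In each row of $Z$, move the mass of all entries below $\delta$ to a largest entry, which is at least $1/m$. Call the result $Z^*$. Let $Z'$ be any nonnegative matrix with row sums 1 that is supported within the support of $Z^*$ and differs from $Z^*$ by at most $3\eta$ in each entry. Then, using (4),
$$z'_{ij}\le\bigl(1+(m^2+3)\delta\bigr)z_{ij}\le(1+\rho)z_{ij},\qquad \nu'_j\ge\nu_j-n(m+3)\delta\ge(1-\rho)\nu_j.$$
Thus every such $Z'$, including $Z^*$, is a fractional matching that certifies $\frac{1+\rho}{1-\rho}x$.

*Step 3: Fitting the marginals.* We use multiplicative updates, as Asadpour et al. (2017) do for spanning trees. Start with the 0/1 matrix $W$ that has the support of $Z^*$, and consider
$$\Psi(W)=\ln\operatorname{per}(W)-\sum_{z^*_{ij}>0}z^*_{ij}\ln w_{ij}.$$
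Initially $\Psi\le n\ln m$. We always have $\Psi\ge0$, because $Z^*$ is a convex combination of matchings, each of weight at most $\operatorname{per}(W)$. The derivative of $\Psi$ with respect to $\ln w_{ij}$ is the marginal of $(i,j)$ minus $z^*_{ij}$. The second derivative is the variance of an indicator, and hence at most $1/4$.

In each round, estimate all marginals within $\eta$. If some estimate exceeds $z^*_{ij}$ by more than $2\eta$, divide that one entry $w_{ij}$ by $1+\eta$. Otherwise, if some estimate falls short by more than $2\eta$, multiply that entry by $1+\eta$. With $h=\ln(1+\eta)\in[\eta/2,\eta]$, the update lowers $\Psi$ by at least $\eta h-h^2/8\ge\eta^2/4$. The process therefore stops after at most $4n\ln m/\eta^2$ updates. The marginals are then within $3\eta$ of $Z^*$, and the entries of $W$ have polynomial bit length.

*Step 4: Allocating.* Rescale each row of $W$ by the largest factor that keeps $W\le U$. This factor is at least the one in Lemma 3, so Step 2 gives
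$$\frac{\operatorname{per}(W_{-i})}{\operatorname{per}(W)}\le\frac{1+\rho}{1-\rho}\,x_i.$$
The load of $(W,(1-3\rho)t)$ is thus at most $\frac{(1+\rho)(1-3\rho)}{1-\rho}\le1-\rho$.

Now follow the induction in the proof of Theorem 1, which takes at most $L=nm+m$ steps. Each step offers at most $m+1$ successors, and one of them has no larger load as long as the current load is below 1. Using approximate permanents, choose a successor whose load is within a factor $1+\rho/L$ of the smallest. The load never exceeds $(1-\rho)e^\rho<1$, so the induction runs to completion. Every agent $i$ receives at least
$$(1-3\rho)t_i=(1-\varepsilon/2)\,\alpha'b_i\ge(\alpha-\varepsilon)\,b_i.\qquad∎$$
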